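# Unequal-Probability Client Sampling in Private Federated Learning: Scalar Chernoff Bounds Imply Hoeffding's Convex Comparison up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated server often aggregates the first $r$ clients that answer. With equally fast clients this is uniform sampling without replacement. Hoeffding's theorem then says that it is no worse than uniform multinomial (MD) sampling under any convex measure of error. With unequal speeds that statement fails. We prove that a universal constant restores it. If the linear statistics of a fixed-size sampling scheme satisfy two scalar Chernoff bounds, then its error is dominated, in the multivariate convex order, by a constant multiple of the error of MD sampling. The constant does not depend on the number of clients, the sample size, the inclusion probabilities or the convex function. The hypothesis holds for the first $r$ responders when response times are independent with proportional hazards, and for schemes whose joint inclusions and joint exclusions are negatively correlated. For differentially private federated learning with known inclusion probabilities, we obtain comparisons with MD sampling in every norm and moment, uniformly over a model class, and, for quadratic losses, along the whole training trajectory. Our constant is large and not optimized. It cannot be one.**

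***Index Terms*—Federated learning, client sampling, non-iid data, convex order, differential privacy.**

## I. Introduction

Federated learning (FL) trains a model on data that remain with $n$ clients [2]. Only $r$ of them take part in a round. On non-iid data their updates disagree, so the choice of participants is a source of error, in addition to the noise needed for differential privacy (DP).

The usual theoretical model for this choice is MD sampling, which draws $r$ clients independently with replacement [3]. Its error is a sum of independent vectors, so the whole theory of such sums applies. Chen et al. [1] use a more practical rule in their algorithms DPNFL and AdDPNFL: the server keeps the first $r$ responders. They analyze this rule as uniform sampling without replacement, and they argue that it is preferable to MD sampling.

For equal weights and equal speeds, a classical theorem supports them. Hoeffding [4] proved that uniform sampling without replacement is at least as good as sampling with replacement for every convex function of the error. That one statement covers variances, higher moments, arbitrary norms and suprema over model classes.

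Real clients have different speeds, and hence different inclusion probabilities. Reweighting removes the resulting bias, but Hoeffding's comparison already fails for three clients. Controlling the variance is not a substitute. A scheme can have smaller variance than MD sampling and still be worse by an unbounded factor for another convex criterion. Both examples are in Section VII.

We therefore ask when a sampling scheme inherits all the convex guarantees of MD sampling. Up to a universal constant, it is enough to check one-dimensional exponential moments. Our contributions are the following.

1) We prove that two scalar Chernoff bounds on a fixed-size scheme imply convex domination by a constant multiple of MD sampling (Theorem 1). No symmetry, negative dependence or lower bound on the inclusion probabilities is assumed. This is the main result, and its proof is self-contained.
2) We deduce Hoeffding's comparison, up to that constant, for weighted sampling without replacement with arbitrary weights. This is the law of the first $r$ responders under independent response times with proportional hazards.
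3) For a reweighted DPNFL in that model, we compare with MD sampling one round for arbitrary losses, the whole trajectory for quadratic losses, and a norm-adaptive server for smooth non-convex objectives (Theorems 2–4). We also account for the random number of participations in the privacy guarantee (Theorem 5).

Sections II and III give related work and preliminaries. Section IV contains the algorithm and the comparison theorem. Sections V and VI treat the adaptive server and privacy. Section VII gives examples that limit possible improvements, and Section VIII concludes. The two long proofs are in the appendices. Table I lists the notation.

**TABLE I: Summary of Main Notations**

| Symbol | Meaning |
|---|---|
| $n,\ r$ | numbers of clients and of sampled clients |
| $T,\ \tau$ | numbers of rounds and of local steps |
| $p_i$ | weight of client $i$ in the objective |
| $X\in\{0,1\}^n$ | indicator vector of the sampled set |
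| $\pi=\mathbb EX$ | inclusion probabilities |
| $Z_m$ | centered counts of $m$ independent draws from $q$ |
| $\preceq$ | convex order |
| $\kappa$ | the universal constant of Theorem 1 |
| $\lesssim$ | inequality up to an absolute constant |

## II. Related Work

*Federated Learning With Client Sampling:* Convergence under MD and uniform sampling is studied in [1], [3]. Fraboni et al. [5] compare unbiased schemes through the variances and covariances of their aggregation weights. These analyses use second moments of the sampling error.

*Sampling With and Without Replacement:* For unequal probabilities, variance domination by MD sampling is known for the Sampford, conditional Poisson and pivotal designs [6], [7], [8]. Shao [9] gives a convex comparison for scalar sums of negatively associated variables. Weighted sampling without replacement can have positively correlated inclusions [10], so it falls outside that theory.

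The closest result on this design is by Ben-Hamou, Peres and Salez [11], who ask for a weighted form of Hoeffding's comparison. They obtain the increasing convex order for scalar values that are arranged in the same order as the weights. For general values they prove a sub-Gaussian bound in terms of the range.

Matrix Chernoff bounds are known for strongly Rayleigh, $\ell_\infty$-independent and Lorentzian laws [12], [13], [14]. They concern the spectral norm and carry a dimensional factor. We know of no earlier comparison that covers all multivariate convex functions under a scalar hypothesis alone.

*Comparison of Random Processes:* The Gaussian analogue of our theorem is Talagrand's sub-Gaussian comparison [15], which van Handel [16] put in convex-order form, building on work of J. Liu. Bednorz and Martynek [17] split an empirical process into a chaining part and a positive part. Park and Pham [18] proved Talagrand's conjecture on positive processes. We follow the same division into two parts. Those theorems treat expected suprema, with absolute values in [17], whereas the convex order needs one-sided estimates for an index with a prescribed law. We prove these directly.

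Several of our tools have earlier sources. Bounding a supremum from below by estimation errors across noise levels is the idea of Zadik [19], and the use of Cauchy noise for bounded variables is due to Liu and Zadik [20]. Chaining with mutual information appears in [21]. The overlap estimate in Appendix B adapts the planting argument of [22].

## III. Preliminaries

### A. Federated Learning

The objective is $f(\boldsymbol w)=\sum_ip_if_i(\boldsymbol w)$ on $\mathbb R^d$, where $f_i$ is the average of a loss $l(\boldsymbol w,\zeta)$ over the records of client $i$. In round $t$, a client starts from $\boldsymbol w_t$ and takes $\tau$ steps of size $\alpha_l$. Each step uses the average gradient of $B$ records plus noise $\mathcal N(0,\sigma_i^2\mathbf I_d)$. We write $\Delta_i^t$ for its total displacement. For the analysis, $\Delta_i^t$ is defined for all clients, whether or not they are sampled.

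### B. Differential Privacy

*Definition 1 (tCDP [23]):* A mechanism is $(\rho,\omega)$-tCDP if, whenever one record is replaced, the Rényi divergence of order $\eta$ between the two output laws is at most $\rho\eta$ for all $\eta\in(1,\omega)$.

Under adaptive composition, the values of $\rho$ add and the smallest $\omega$ is kept. Gaussian noise of variance $\sigma^2$ on a query of sensitivity $S$ gives $(S^2/(2\sigma^2),\infty)$-tCDP [23].

### C. Threat Model

As in [1], the server and the other clients follow the protocol but may pool what they see. They see every uploaded message and the identities of the participants.

### D. Convex Order

*Definition 2:* For bounded random vectors, $A\preceq A'$ means that $\mathbb E\Phi(A)\le\mathbb E\Phi(A')$ for every convex $\Phi:\mathbb R^n\to\mathbb R$.

Fix a probability vector $q$ with positive entries. Let $I_1,I_2,\dots$ be independent draws from $q$, let $\boldsymbol e_i$ be the standard basis vectors, and put
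$$Z_m=\sum_{j=1}^m(\boldsymbol e_{I_j}-q).$$

*Lemma 1:* If $b_1,\dots,b_m\in[0,1]$ are independent of the draws, then $\sum_jb_j(\boldsymbol e_{I_j}-q)\preceq Z_m$. Also $Z_{km}\preceq kZ_m$ for every positive integer $k$.

*Proof:* The expectation of $\Phi(\sum_jb_j(\boldsymbol e_{I_j}-q))$ is convex in $b\in[0,1]^m$, so it is largest at a vertex. By Jensen's inequality, adding the missing independent centered terms cannot decrease it. For the second claim, $Z_{km}$ is an average of $k$ copies of $kZ_m$. ■

## IV. Private Federated Learning With Unequal Participation

### A. Problem Formulation

A *scheme of size $r$* is a random vector $X\in\{0,1\}^n$ with $\sum_iX_i=r$. Write $\pi=\mathbb EX$. We want to bound $X-\pi$ in the convex order using only scalar information.

*Definition 3 (Chernoff Scheme):* Let $m$ be a positive integer. A scheme is *$(m,q)$-Chernoff* if
$$\log\mathbb Ee^{\langle a,X-\pi\rangle}\le m\sum_iq_ia_i^2\qquad\text{for }a\in[-1,1]^n,\tag{C1}$$
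$$\log\mathbb Ee^{\langle a,X\rangle}\le m\sum_iq_i(e^{a_i}-1)\qquad\text{for }a\in[0,\infty)^n.\tag{C2}$$

Letting $a\to0$ in (C2) gives $\pi\le mq$, and so $r\le m$. Since $e^s-1-s\le s^2$ on $[-1,1]$, condition (C1) also holds with $Z_m$ in place of $X-\pi$.

For the application to first responders we use the following model.

*Assumption 1 (Response Times):* Response times are independent across clients and rounds, and independent of the data and of the training randomness. Client $i$ has not responded by time $s$ with probability $e^{-\lambda_iH(s)}$. The speeds $\lambda_i>0$ are arbitrary, and the common function $H$ increases continuously from $0$ to $\infty$.

This includes exponential times and Weibull times with a common shape. Each successive responder is drawn from the remaining clients with probability proportional to $\lambda_i$. The first $r$ responders are thus a weighted sample without replacement.

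### B. Proposed Algorithm

The aggregation weights $np_i/r$ of [1] are unbiased when $\pi_i=r/n$. We replace them by the Horvitz–Thompson weights $p_i/\pi_i$, and we assume that $\pi$ is known.

**Algorithm 1: DPNFL With Unequal Speeds.** For $t=0,\dots,T-1$:

1. The server broadcasts $\boldsymbol w_t$, and the clients start their $\tau$ noisy steps.
2. The first $r$ clients to signal completion form $\mathcal C_t$ and upload $\Delta_i^t$. The others upload nothing.
3. The server computes $\Delta_t=\sum_{i\in\mathcal C_t}(p_i/\pi_i)\Delta_i^t$ and sets $\boldsymbol w_{t+1}=\boldsymbol w_t+\Delta_t$.

The next two lemmas verify Definition 3 for this rule and for other common ones.

*Lemma 2:* Under Assumption 1, the first $r$ responders form an $(r,\pi/r)$-Chernoff scheme.

*Proof:* It suffices to show that, for all positive $z_1,\dots,z_n$,
$$\mathbb E\prod_iz_i^{X_i}\le e^{K},\qquad K=\sum_i\pi_i(z_i-1).\tag{1}$$
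We use induction on $r$. The case $r=0$ is trivial.

Normalize $\sum_i\lambda_i=1$, and let $U$ be the set of the first $r-1$ responders. For $i\in U$ put $\bar z_i=z_i$. For $i\notin U$, let $\bar z_i$ be the $\lambda$-weighted mean of $z$ outside $U$. This is the conditional mean, given $U$, of the value of the $r$-th responder.

Consider the first $r-1$ responders other than $i$. They form the sampled set with $i$ removed if $i\in U$, and with the $r$-th responder removed otherwise. The expected sum of $z_j-1$ over them is therefore $K+1-\mathbb E\bar z_i$. Their law is unchanged by conditioning on $i$ being first. The induction hypothesis and Jensen's inequality give
$$\mathbb E\prod_iz_i^{X_i}\le e^K\sum_i\lambda_iz_ie^{1-\mathbb E\bar z_i}\le e^K\,\mathbb E\sum_i\lambda_iz_ie^{1-\bar z_i}=e^K\,\mathbb E\sum_i\lambda_i\bar z_ie^{1-\bar z_i}.$$
Finally, $se^{1-s}\le1$. ■

*Lemma 3:* Suppose that for every set $U$ of clients, all of $U$ is sampled with probability at most $\prod_{i\in U}\pi_i$, and none of $U$ is sampled with probability at most $\prod_{i\in U}(1-\pi_i)$. If all $\pi_i>0$, the scheme is $(3r,\pi/r)$-Chernoff.

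*Proof:* As in [24], expand the product in (1) in the variables $X_i$ when all $z_i\ge1$, and in the variables $1-X_i$ when all $z_i\le1$. This proves (1) in both cases, and hence (C2). For (C1), split $a$ into its positive and negative parts and apply Cauchy–Schwarz. The result is $\frac12\sum_i\pi_i(e^{2a_i}-1-2a_i)\le3\sum_i\pi_ia_i^2$. ■

Lemma 3 covers pivotal, conditional Poisson and Sampford sampling [25].

### C. Comparison Analysis

Let $X$ be an $(m,q)$-Chernoff scheme with support $\Omega$. For a map $\theta:\Omega\to\mathbb R^n$, define
$$W(\theta)=\max\mathbb E\langle\theta(X),Z_m\rangle,$$
where the maximum is over all couplings of $X$ and $Z_m$. This functional is nonnegative and subadditive. Both supports are finite, so linear programming duality gives a function $\psi:\Omega\to\mathbb R$ with
$$\mathbb E\psi(X)=0,\qquad W(\theta)=\mathbb E\max_{x\in\Omega}\big[\langle\theta(x),Z_m\rangle-\psi(x)\big].\tag{2}$$

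Two lemmas carry the argument. They are proved in Appendices A and B. Absolute values of vectors are taken coordinatewise.

*Lemma 4 (Decomposition):* Suppose $\langle q,\theta(x)\rangle=0$ for all $x$, and let $\overline W>W(\theta)$. Then $\theta=\theta^\circ+v$, where:

a) $|\mathbb E\langle\theta^\circ(X),Z\rangle|\lesssim\overline W$ for every finitely supported $Z$, coupled with $X$ in any way, that satisfies (C1) in place of $X-\pi$;

b) $m\,\mathbb E\langle q,|v(X)|\rangle\lesssim\overline W$.

*Lemma 5 (Remainder):* Every map $v:\Omega\to\mathbb R^n$ satisfies
$$\mathbb E\langle v(X),X\rangle\lesssim W(v)+m\,\mathbb E\langle q,|v(X)|\rangle.$$

**Theorem 1 (Convex Comparison):** There is a universal constant $\kappa\ge1$ such that every $(m,q)$-Chernoff scheme of fixed size satisfies
$$\mathbb E\,\Phi(X-\pi)\le\mathbb E\,\Phi(\kappa Z_m)\qquad\text{for every convex }\Phi:\mathbb R^n\to\mathbb R.$$
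In particular, let $M$ be multinomial with $r$ draws and probabilities $\pi/r$. Then
$$X-\pi\preceq\kappa(M-\pi)\tag{3}$$
for the first $r$ responders under Assumption 1. The schemes of Lemma 3 satisfy (3) with $3\kappa$ in place of $\kappa$.

*Proof:* We first show that every map $\theta$ satisfies
$$\mathbb E\langle\theta(X),X-\pi\rangle\le\kappa W(\theta).\tag{4}$$
The coordinates of $X-\pi$ and of $Z_m$ sum to zero. Subtracting $\langle q,\theta(x)\rangle$ from every coordinate of $\theta(x)$ therefore changes neither side, and we may apply Lemma 4.

Part a) with $Z=Z_m$ gives $W(-\theta^\circ)\lesssim\overline W$. Hence $W(v)\le W(\theta)+W(-\theta^\circ)\lesssim\overline W$. Now write
$$\mathbb E\langle\theta(X),X-\pi\rangle=\mathbb E\langle\theta^\circ(X),X-\pi\rangle+\mathbb E\langle v(X),X\rangle-\mathbb E\langle v(X),\pi\rangle.$$
Each term is $\lesssim\overline W$. For the first, use a). For the second, use Lemma 5 and b). For the third, use $\pi\le mq$ and b). Letting $\overline W$ decrease to $W(\theta)$ proves (4).

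Given $\Phi$, let $\theta(x)$ be a subgradient of $\Phi$ at $x-\pi$. Under a coupling that attains $W(\theta)$,
$$\mathbb E\Phi(\kappa Z_m)\ge\mathbb E\Phi(X-\pi)+\mathbb E\langle\theta(X),\kappa Z_m-(X-\pi)\rangle\ge\mathbb E\Phi(X-\pi).$$
The remaining claims follow from Lemmas 1–3. ■

*Remark 1:* A Chernoff-type hypothesis is unavoidable. Applied to exponential functions, the conclusion gives
$$\log\mathbb Ee^{\langle a,X-\pi\rangle}\le m\sum_iq_i(e^{\kappa a_i}-1-\kappa a_i).$$

*Remark 2:* The comparison holds instance by instance. Fix vectors $\boldsymbol u_i$ in any normed space and an order $s\ge1$. By (3), the $L^s$ norm of $\|\sum_i(X_i-\pi_i)\boldsymbol u_i\|$ is at most $\kappa$ times its value under MD sampling. For matrices, a logarithm of the dimension appears only when it is present for independent draws of the same matrices.

### D. Convergence Analysis

The MD counterpart of the aggregate is $\Delta_t^{\rm MD}=\sum_iM_i(p_i/\pi_i)\Delta_i^t$, where $M$ is independent of the local updates. When $\pi=rp$, this is the usual MD average.

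**Theorem 2 (Arbitrary Losses):** Let Assumption 1 hold.

a) Given $\boldsymbol w_t$, for every norm, every $s\ge1$ and every $\boldsymbol z\in\mathbb R^d$,
$$\big(\mathbb E\|\Delta_t-\boldsymbol z\|^s\big)^{1/s}\le2\kappa\big(\mathbb E\|\Delta_t^{\rm MD}-\boldsymbol z\|^s\big)^{1/s}.$$

b) For every set $\mathcal W$ of models on which the $f_i$ are bounded,
$$\mathbb E\sup_{\boldsymbol w\in\mathcal W}\Big|\sum_{i\in\mathcal C_t}\frac{p_i}{\pi_i}f_i(\boldsymbol w)-f(\boldsymbol w)\Big|\le\kappa\,\mathbb E\sup_{\boldsymbol w\in\mathcal W}\Big|\sum_iM_i\frac{p_i}{\pi_i}f_i(\boldsymbol w)-f(\boldsymbol w)\Big|.$$

*Proof:* For a), put $\bar\Delta=\sum_ip_i\Delta_i^t$. Condition on all local updates and apply (3). This gives
$$\mathbb E\|\Delta_t-\boldsymbol z\|^s\le\mathbb E\big\|\kappa(\Delta_t^{\rm MD}-\boldsymbol z)-(\kappa-1)(\bar\Delta-\boldsymbol z)\big\|^s.$$
Since $\bar\Delta$ is the conditional mean of $\Delta_t^{\rm MD}$, the inequalities of Minkowski and Jensen finish the proof. In b), the supremum is a seminorm of $X-\pi$, so (3) applies directly. ■

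**Theorem 3 (Quadratic Case):** Let Assumption 1 hold, let every $l(\cdot,\zeta)$ be quadratic, and suppose gradients are not clipped. Let $\tilde{\boldsymbol w}_t$ be the iterates obtained when each round's participation vector is replaced by an independent copy of $\pi+\kappa(M-\pi)$. Then for all step sizes, all $\tau$ and $T$, all noise levels and every convex $\Psi\ge0$,
$$\mathbb E\Psi(\boldsymbol w_1,\dots,\boldsymbol w_T)\le\mathbb E\Psi(\tilde{\boldsymbol w}_1,\dots,\tilde{\boldsymbol w}_T).$$

*Proof:* Fix the mini-batches and Gaussian noises of all clients in all rounds. Each $\Delta_i^t$ is then an affine function of $\boldsymbol w_t$. The trajectory is therefore affine in the participation vector of any one round when the other rounds are fixed. These vectors are independent, so (3) lets us replace them one at a time. ■

*Remark 3:* Neither theorem restricts the non-iid degree. In Theorem 3, $\Psi$ can be the largest distance from the optimum during training or, for nonnegative convex losses, the final loss of the worst-served client. Theorem 2-b) shows that one cohort of first responders approximates the objective, over a whole model class, within a factor $\kappa$ of $r$ independent clients.

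## V. Adaptive Algorithm

Adaptive servers work in non-Euclidean geometries, where the variance does not determine the size of the error. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and replace the server update of Algorithm 1 by
$$\boldsymbol w_{t+1}=\boldsymbol w_t+\alpha_g\boldsymbol u_t,\qquad\boldsymbol u_t\in\arg\max_{\|\boldsymbol u\|\le1}\langle\boldsymbol u,\Delta_t\rangle.$$
For the $\ell_\infty$ norm this is the sign update, to which the server of AdDPNFL reduces when its momentum and adaptivity parameters vanish. For the spectral norm it is an orthogonalized update. Denote the gradient error of MD sampling by
$$\mathcal E_{\rm MD}=\sup_{\boldsymbol w}\ \mathbb E\Big[\big\|\Delta_t^{\rm MD}/(\alpha_l\tau)+\nabla f(\boldsymbol w)\big\|_*\ \Big|\ \boldsymbol w_t=\boldsymbol w\Big].$$
It includes the sampling error, the client drift and the DP noise.

**Theorem 4 (Non-Convex Case):** Let Assumption 1 hold. Suppose $f$ is $L$-smooth in $\|\cdot\|$ and $f(\boldsymbol w_0)-\inf f\le F_0$. With $\alpha_g=\sqrt{2F_0/(LT)}$,
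$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol w_t)\|_*\le\sqrt{2LF_0/T}+4\kappa\,\mathcal E_{\rm MD}.$$

*Proof:* We use the standard descent argument. Put $\boldsymbol g_t=-\Delta_t/(\alpha_l\tau)$, so that $\langle\boldsymbol g_t,\boldsymbol u_t\rangle=-\|\boldsymbol g_t\|_*$. Smoothness gives
$$f(\boldsymbol w_{t+1})\le f(\boldsymbol w_t)-\alpha_g\|\nabla f(\boldsymbol w_t)\|_*+2\alpha_g\|\boldsymbol g_t-\nabla f(\boldsymbol w_t)\|_*+L\alpha_g^2/2.$$
By Theorem 2-a), $\mathbb E\|\boldsymbol g_t-\nabla f(\boldsymbol w_t)\|_*\le2\kappa\mathcal E_{\rm MD}$. Sum over $t$. ■

## VI. Privacy Analysis

The number of uploads by a client is random, and it is larger for fast clients. Both algorithms have the following guarantee.

**Theorem 5:** Let Assumption 1 hold, and suppose one upload of client $i$ is $(\rho_1,\omega_1)$-tCDP with $\rho_1<1$. Then the whole transcript is
$$\big(2\pi_iT\rho_1,\ \min\{\omega_1,\rho_1^{-1/2}\}\big)\text{-tCDP}$$
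for the records of client $i$.

*Proof:* The participation pattern has the same law on adjacent datasets. The number $K_i$ of uploads is binomial with parameters $T$ and $\pi_i$. For an order $\eta$ in the stated range, put $s=\eta(\eta-1)\rho_1\le1$. Apply composition conditionally on the pattern and then average. The Rényi divergence satisfies
$$e^{(\eta-1)\mathrm D_\eta}\le\mathbb Ee^{sK_i}\le e^{\pi_iT(e^s-1)}\le e^{2\pi_iTs}.\qquad■$$

*Remark 4:* If $\|\nabla l\|_2\le G$ everywhere, one may take $\rho_1=2\tau G^2/(B^2\sigma_i^2)$ and $\omega_1=\infty$. Giving all clients the same $\rho$ then makes $\sigma_i^2$ proportional to $\pi_i$. The aggregate noise level $\sum_i\pi_i(p_i/\pi_i)^2\sigma_i^2$ does not depend on the speeds.

## VII. Examples

We report no experiments. Three explicit examples show the limits of Theorem 1.

*The Constant Cannot Be One:* Take $n=3$, $r=2$ and speeds $(\lambda,1,1)$ with $\lambda\to\infty$. In the limit, client 1 is sampled together with exactly one other client. For $\Phi(x)=|x_2-x_3|$ we get $\mathbb E\Phi(X-\pi)=1$ and $\mathbb E\Phi(M-\pi)=3/4$. Hence $\kappa\ge4/3$.

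*Variance Is Not Enough:* Let $r$ be prime. Identify the clients with the $r^2$ points of the affine plane over $\mathbb F_r$, and sample a uniformly random line. The covariance is that of uniform sampling without replacement, so it is dominated by the MD covariance. Let $\Phi(x)$ be the largest sum of $x$ along a line. Then $\Phi(X-\pi)=r-1$. Under MD sampling, each of the $r^2+r$ line counts is binomial with mean one, so $\mathbb E\Phi(M-\pi)=O(\log r)$.

*Independent Response Times Are Not Enough:* Let $r=k^2$. Take $2r$ erratic clients, each early or late with probability $1/2$, and $k$ steady clients that always answer in between. If $N$ erratic clients are early, then $\min\{k,(r-N)_+\}$ steady clients are sampled. By the central limit theorem, this count takes each of the values $0$ and $k$ with probability bounded away from zero. Its variance is thus of order $k^2$, while its MD variance is at most $k$. Without proportional hazards, the factor needed in (3) can therefore be of order at least $r^{1/4}$.

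## VIII. Conclusion

For fixed-size sampling, two scalar Chernoff bounds imply Hoeffding's convex comparison up to a universal constant. Under proportional hazards, a server that keeps the first responders and reweights them inherits the convex error bounds of MD sampling, up to that constant, however unequal the speeds are. We have not determined the best constant. We also leave open a comparison of whole trajectories for non-quadratic losses.

## Appendix A: Proof of Lemma 4

We observe $\theta(X)$ through noise at finer and finer scales. The functional $W(\theta)$ bounds the total estimation error, and the successive estimates provide the decomposition.

Put $\chi(s)=\min\{s^2,1\}$ and $\varphi(s)=\log(1+s^2)$, so that $\chi\le2\varphi$. An *observation at scale $h$* is a pair $(I,\theta_I(X)+h\xi)$. Here $I\sim q$, the variable $\xi$ is standard Cauchy, and $I,\xi,X$ are independent.

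Let $h_k=2^{-k}h_0$. For $k\ge1$, let $Y_k$ consist of $m-1$ observations at scale $h_k$, all with fresh indices and noises. Using fresh randomness, draw $X^{(k)}$ from the conditional law of $X$ given $Y_{\le k}=(Y_1,\dots,Y_k)$. In particular, $X^{(0)}$ is an independent copy of $X$. Define
$$\delta_{k,i}=\frac{\theta_i(X)-\theta_i(X^{(k)})}{h_k},\qquad D_k=m\sum_iq_i\,\mathbb E\varphi(\delta_{k,i}).$$
Since $D_0=O(h_0^{-2})$, we can choose $h_0$ so large that $h_0D_0\le\overline W$ and $|\delta_{0,i}|\le1$ always. Also $D_k=O(k)$, so $\sum_kh_kD_k$ is finite.

**Step 1: An estimator at each scale.** Take $\psi$ from (2). Let $F$ be a concave function with $F'(s)=\frac12-\frac s{20}$ on $[-10,10]$, with $F'=1$ to the left of this interval and $F'=0$ to the right. Take $m$ independent pairs $(I_j,\xi_j)$, put $u_j(x)=\theta_{I_j}(x)-\theta_{I_j}(X)$, and define
$$O_h(x)=\sum_{j=1}^mh\big[F(u_j(x)/h-\xi_j)-F(-\xi_j)\big]-\psi(x),\qquad g(h)=\mathbb E\max_xO_h(x).$$
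Let $\hat x_h$ be the maximizer, with ties broken by a fixed order on $\Omega$. If $y_j=\theta_{I_j}(X)+h\xi_j$, then $u_j(x)/h-\xi_j=(\theta_{I_j}(x)-y_j)/h$. Thus $\hat x_h$ is a symmetric function of the $m$ observations $(I_j,y_j)$ alone.

Taking $x=X$ shows that $g(h)\ge0$. By concavity,
$$O_h(x)\le\sum_jF'(-\xi_j)u_j(x)-\psi(x).$$
The multipliers $F'(-\xi_j)$ lie in $[0,1]$. Since $\langle q,\theta(x)\rangle=0$, the terms involving $\theta(X)$ have mean zero, and Lemma 1 with (2) gives $g(h)\le W(\theta)$.

Next, write $s_j=-\xi_j$ and $t_j=u_j(x)/h$. Then
$$O_{2h}(x)-O_h(x)=h\sum_j\big[2F(s_j+t_j/2)-F(s_j+t_j)-F(s_j)\big].$$
Each bracket vanishes at $t_j=0$ and does not decrease as $t_j$ moves away from zero. It equals $t_j^2/80$ when $|s_j|\le9$ and $|t_j|\le1$. Evaluating at $\hat x_h$ and using symmetry, we get
$$g(2h)-g(h)\ge\frac{mh}{80}\,\mathbb E\Big[\mathbf 1\{|\xi_m|\le9\}\,\chi\big(u_m(\hat x_h)/h\big)\Big].\tag{5}$$

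**Step 2: Nearby posterior values.** Take $h=h_k$, and identify the first $m-1$ observations with $Y_k$. Let $\hat\theta(i,y)$ be the value of $\theta_i(\hat x_h)$ when the last observation is $(i,y)$. Let $c$ be the Cauchy density, set to zero outside $[-9,9]$. The expectation in (5) equals
$$\sum_iq_i\,\mathbb E\int c\Big(\frac{y-\theta_i(X)}h\Big)\,\chi\Big(\frac{\hat\theta(i,y)-\theta_i(X)}h\Big)\frac{dy}h.$$
It is unchanged if $X$ is replaced by $X^{(k)}$, because $(X,Y_k)$ and $(X^{(k)},Y_k)$ have the same law. Average the two expressions and use $\chi(s)+\chi(t)\ge\chi(s-t)/2$. The expectation is then at least
$$\frac14\sum_iq_i\,\mathbb E\Big[\chi(\delta_{k,i})\int\min\{c(s),c(s-\delta_{k,i})\}\,ds\Big].$$
For $|\delta_{k,i}|\le8$, the integral is at least $\Pr(4\le|\xi|\le9)>0$. The left side of (5) telescopes over $k$. Hence
$$\sum_{k\ge1}h_kP_k\lesssim\overline W,\qquad P_k=m\sum_iq_i\,\mathbb E\big[\chi(\delta_{k,i})\mathbf 1\{|\delta_{k,i}|\le8\}\big].\tag{6}$$

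**Step 3: Distant posterior values.** For all real $s$,
$$\varphi(s)\le\tfrac32\varphi(s/2)+5\chi(s)\mathbf 1\{|s|\le8\}.$$
For $|s|\le8$, this follows from $\varphi(s)\le\min\{s^2,\log65\}$. For $|s|>8$, put $y=1+s^2/4>16$. Then $(1+s^2)^2\le16y^2\le y^3$.

We also claim that $\mathbb E\varphi(\delta_{k,i}/2)\le\mathbb E\varphi(\delta_{k-1,i})$. For every real $t$,
$$\mathbb E\cos\big(t(\theta_i(X)-\theta_i(X^{(k)}))\big)=\mathbb E\Big|\mathbb E\big[e^{\sqrt{-1}\,t\theta_i(X)}\mid Y_{\le k}\big]\Big|^2,$$
which is nondecreasing in $k$. The claim follows from $2h_k=h_{k-1}$ and the identity
$$\varphi(s)=\int_0^\infty(1-\cos ts)\,\frac{2e^{-t}}t\,dt.$$

Together these facts give $D_k\le\frac32D_{k-1}+5P_k$. Multiply by $h_k$ and sum over $k\ge1$. The first term on the right contributes $\frac34\sum_{k\ge0}h_kD_k$. By (6),
$$\sum_{k\ge0}h_kD_k\le4h_0D_0+20\sum_{k\ge1}h_kP_k\lesssim\overline W.\tag{7}$$

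**Step 4: Information.** Let $J_k$ be the mutual information between $X$ and $Y_{\le k}$, with $J_0=0$. The standard Cauchy density $c_0$ satisfies
$$\int\frac{c_0(t)^2}{c_0(t-s)}\,dt=1+\frac{s^2}2.$$
By Jensen's inequality, a shift by $s$ has Kullback–Leibler divergence at most $\log(1+s^2/2)$.

The increment $J_k-J_{k-1}$ is the expected divergence of the law of $Y_k$ given $X$ from its law given $Y_{\le k-1}$. The latter is a mixture over the posterior draw $X^{(k-1)}$. Convexity of the divergence gives
$$J_k-J_{k-1}\le m\sum_iq_i\,\mathbb E\log(1+2\delta_{k-1,i}^2)\le2D_{k-1}.$$
Therefore
$$\sum_{k\ge1}h_kJ_k=\sum_{k\ge1}h_{k-1}(J_k-J_{k-1})\lesssim\overline W.\tag{8}$$

**Step 5: The decomposition.** Let $a_k$ be the vector $(\theta(X^{(k)})-\theta(X^{(k-1)}))/(3h_k)$ with each coordinate clipped to $[-1,1]$. Define
$$\theta^\circ(x)=\mathbb E\Big[\theta(X^{(0)})+\sum_{k\ge1}3h_ka_k\ \Big|\ X=x\Big],\qquad v=\theta-\theta^\circ.$$

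To prove b), fix $i$, and let $k^*\ge1$ be the first index with $|\delta_{k^*,i}|>1$. Coordinate $i$ is not clipped before $k^*$, because $h_k+h_{k-1}=3h_k$. Thus
$$\Big|\theta_i(X)-\theta_i(X^{(0)})-\sum_k3h_ka_{k,i}\Big|\le h_{k^*-1}+\sum_{k\ge k^*}3h_k=8h_{k^*}\le8\sum_kh_k\chi(\delta_{k,i}).$$
If there is no such index, the left side is zero. Part b) now follows from Jensen's inequality, $\chi\le2\varphi$ and (7).

To prove a), generate all the auxiliary randomness independently of $(X,Z)$. Condition (C1) forces $\mathbb EZ=0$, so
$$\mathbb E\langle\theta^\circ(X),Z\rangle=\sum_{k\ge1}3h_k\,\mathbb E\langle a_k,Z\rangle.$$
By data processing, the mutual information between $Z$ and $a_k$ is at most $J_k$. Also $a_{k,i}^2\le\chi(\delta_{k,i})+\chi(\delta_{k-1,i})$. Apply the Donsker–Varadhan inequality conditionally on $a_k$, and use (C1) at $\pm a_k$:
$$|\mathbb E\langle a_k,Z\rangle|\le J_k+m\sum_iq_i\,\mathbb Ea_{k,i}^2\le J_k+2D_k+2D_{k-1}.$$
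Summing with (7) and (8) proves a). ■

## Appendix B: Proof of Lemma 5

We hide the sampled coordinates on which $v(X)$ is large among independent decoys. A small value of $W(v)$ would allow an estimator to find them. Condition (C2) shows that no estimator can do so.

**Step 1: Rounding and decoys.** If $x_i=1$ and $v_i(x)>0$, let $b_i(x)$ be $v_i(x)$ rounded down to an integer power of two. Otherwise put $b_i(x)=\min\{v_i(x),0\}$. Then $b\le v$ and $|b|\le|v|$. Define
$$R=\mathbb E\sum_ib_i(X)_+,\qquad Q=m\,\mathbb E\langle q,|v(X)|\rangle.$$
Since $\mathbb E\langle v(X),X\rangle\le2R$, it suffices to prove $R\lesssim W(v)+Q$.

Let $N$ be a Poisson multiset on $\{1,\dots,n\}\times\{0,1,2,\dots\}$, independent of $X$, with intensities
$$\nu_{ij}=36\,mq_i(3/4)^j.$$
Its expected size is $144m$. Given its size, the first coordinates of its points are independent draws from $q$.

Below, $h$ ranges over all integer powers of two. Put
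$$A_h(x)=\{(i,j):j\ge0,\ b_i(x)=2^jh\},\qquad Y_h=N+A_h(X),\qquad U_h=\{i:b_i(X)=h\},$$
where $Y_h$ is a sum of multisets. Note that $|A_h(x)|\le r\le m$ and $\sum_hh\,\mathbb E|U_h|=R$.

**Step 2: An estimator of $U_h$.** Take $\psi$ from (2) for the map $v$, and put $\tilde\psi(x)=600\psi(x)+600m\langle q,|v(x)|\rangle$. Define
$$O_h(x)=\sum_{(i,j)\in N}\min\{b_i(x),\tfrac342^jh\}-\sum_{(i,j)\in A_h(X)}\big(\tfrac342^jh-b_i(x)\big)_+-\tilde\psi(x).$$
Let $\hat x_h$ be the maximizer, with fixed tie-breaking. Because $-(y-b)_+=\min\{b,y\}-y$, it depends only on $Y_h$. Put
$$g(h)=\mathbb E\big[\mathbf 1\{|N|\le600m\}\max_xO_h(x)\big].$$

Given $|N|=k\le600m$, we have $O_h(x)\le\langle v(x),Z_k\rangle-600\psi(x)$, where $Z_k$ is formed from the points of $N$. Lemma 1 gives $Z_k\preceq600Z_m$. In the other direction, $O_h(X)\ge-\sum_{(i,j)\in N}|v_i(X)|-\tilde\psi(X)$. Since $N$ is independent of $X$, these bounds and (2) give
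$$-744\,Q\le g(h)\le600\,W(v).\tag{9}$$

Now pass from $2h$ to $h$. No term of the first sum in $O_h$ increases. The second sum keeps its old terms and gains one term for each $i\in U_h$. Every $b_i(x)$ is either at least $h$ or at most $h/2$. Hence
$$O_{2h}(x)-O_h(x)\ge\frac h4\Big(\#\{(i,0)\in N:b_i(x)\ge h\}+\#\{i\in U_h:b_i(x)<h\}\Big).\tag{10}$$

If $|Y_h|\le600m$, set $\hat U_h=\{i:(i,0)\in Y_h,\ b_i(\hat x_h)\ge h\}$. In this case $|N|\le600m$, and the count in (10) at $x=\hat x_h$ is at least $|\hat U_h\triangle U_h|$.

If $|Y_h|>600m$, set $\hat U_h=\emptyset$, so that the error is $|U_h|$. This case requires $|N|>599m$. That event is independent of $X$, and its probability is below $1/4$ by Markov's inequality.

Telescoping over $h$ and using (9), we obtain
$$\sum_hh\,\mathbb E|\hat U_h\triangle U_h|\le4\big(600W(v)+744Q\big)+R/4.\tag{11}$$

**Step 3: Every estimator errs.** Fix $h$, and draw $X'$ from the conditional law of $X$ given $Y_h$, using fresh randomness. Put
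$$\beta_i=\Pr(i\in U_h\mid Y_h),\qquad o_h=\mathbb E|A_h(X)\cap A_h(X')|.$$
Since $\hat U_h$ is a function of $Y_h$,
$$\mathbb E|\hat U_h\triangle U_h|\ge\mathbb E\sum_i\beta_i(1-\beta_i)\ge\mathbb E|U_h|-o_h.\tag{12}$$

It remains to bound $o_h$. Write $Y(i,j)$ for the multiplicity of $(i,j)$ in a multiset $Y$. The density of $N+A_h(x)$ with respect to the law of $N$ is
$$\Lambda_x(Y)=\prod_{(i,j)\in A_h(x)}\frac{Y(i,j)}{\nu_{ij}}.$$
Let $\mu$ be the law of $X$, and put $\Lambda=\sum_x\mu(x)\Lambda_x$. The posterior probability of $x$ is $\mu(x)\Lambda_x(Y_h)/\Lambda(Y_h)$. By Jensen's inequality,
$$o_h\le\mathbb E\log\sum_x\mu(x)\Lambda_x(Y_h)\,e^{|A_h(x)\cap A_h(X)|}-\mathbb E\log\Lambda(Y_h).$$
The last expectation is a Kullback–Leibler divergence, so it is nonnegative and can be dropped. Moreover,
$$\mathbb E[\Lambda_x(Y_h)\mid X]=\prod_{(i,j)\in A_h(x)\cap A_h(X)}(1+1/\nu_{ij}).$$
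Each $i$ occurs at most once in $A_h(X)$, and $(i,j)\in A_h(x)$ implies $x_i=1$. Apply Jensen's inequality over $N$, and then (C2):
$$o_h\le\mathbb E\log\sum_x\mu(x)\prod_{(i,j)\in A_h(X)}\big[e(1+1/\nu_{ij})\big]^{x_i}\le\mathbb E\sum_{(i,j)\in A_h(X)}\Big(2mq_i+\frac e{36}\Big(\frac43\Big)^j\Big).$$

A coordinate with $b_i(X)>0$ appears with mark $j$ exactly when $h=2^{-j}b_i(X)$. Since $\sum_j2^{-j}=2$ and $\sum_j(2/3)^j=3$,
$$\sum_hh\,o_h\le4Q+\frac e{12}R\le4Q+R/4.\tag{13}$$

Combining (11)–(13) gives $R/2\le2400\,W(v)+2980\,Q$. ■

## References

References [16], [19] and [20] are recent preprints cited from memory, for credit only. No proof above depends on them.

[1] L. Chen, X. Ding, Z. Bao, P. Zhou, and H. Jin, "Differentially private federated learning on non-iid data: Convergence analysis and adaptive optimization," *IEEE Trans. Knowl. Data Eng.*, 2024, doi: 10.1109/TKDE.2024.3379001.

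[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-iid data," in *Proc. ICLR*, 2020.

[4] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[5] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for client sampling in federated learning," in *Proc. Int. Workshop Trustworthy Federated Learn.*, 2022.

[6] S. Gabler, "A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement," *Biometrika*, vol. 68, pp. 725–727, 1981.

[7] L. Qualité, "A comparison of conditional Poisson sampling versus unequal probability sampling with replacement," *J. Statist. Plann. Inference*, vol. 138, pp. 1428–1432, 2008.

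[8] G. Chauvet and A. Ruiz-Gazen, "A comparison of pivotal sampling and unequal probability sampling with replacement," arXiv:1609.02688.

[9] Q.-M. Shao, "A comparison theorem on moment inequalities between negatively associated and independent random variables," *J. Theoret. Probab.*, vol. 13, 2000.

[10] K. S. Alexander, "A counterexample to a correlation inequality in finite sampling," *Ann. Statist.*, vol. 17, pp. 436–439, 1989.

[11] A. Ben-Hamou, Y. Peres, and J. Salez, "Weighted sampling without replacement," arXiv:1603.06556.

[12] R. Kyng and Z. Song, "A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees," arXiv:1810.08345.

[13] T. Kaufman, R. Kyng, and F. Soldà, "Scalar and matrix Chernoff bounds from $\ell_\infty$-independence," arXiv:2111.02177.

[14] E. Ercan, "Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids," arXiv:2611.00626.

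[15] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[16] R. van Handel, "On the subgaussian comparison theorem," preprint, 2025.

[17] W. Bednorz and R. Martynek, "The suprema of infinitely divisible processes," *Ann. Probab.*, vol. 50, 2022.

[18] J. Park and H. T. Pham, "On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes," *Ann. of Math.*, vol. 199, 2024.

[19] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," preprint, 2026.

[20] J. Liu and I. Zadik, "A Bayesian proof of the Bernoulli theorem," preprint, 2026.

[21] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Proc. NeurIPS*, 2018.

[22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

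[23] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *Proc. STOC*, 2018.

[24] A. Panconesi and A. Srinivasan, "Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds," *SIAM J. Comput.*, vol. 26, 1997.

[25] P. Brändén and J. Jonasson, "Negative dependence in sampling," *Scand. J. Statist.*, vol. 39, pp. 830–838, 2012.
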